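\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Sp}{\mathbf{S}_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Covariance estimation over all geodesic interpolations\\ of anchor matrices}
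\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A geodesic covariance family interpolates between $k$ known $n\times n$ anchor matrices along a tree of geodesics. The tree must be chosen in advance, and fitting it need not be a convex problem. We study the cost of making no such choice. We consider the geodesic hull, which contains all trees of all depths with parameters in $[0,1]$, and the larger cone of all operator means of the anchors, over which maximum likelihood is a convex program of polynomial size. Suppose that $q$ Gaussian observations are given, and that the anchors and the true covariance lie between $\kappa^{-1/2}B$ and $\kappa^{1/2}B$ for a known $B$. We show that every member of the cone in this range can be estimated at the rate $(nq)^{-\gamma}$, up to logarithms, in squared natural distance per coordinate. The exponent $\gamma>0$ is explicit and depends only on $k$ and $\kappa$, so one observation suffices as $n\to\infty$. For $k\ge8$, $q\le n$, and worst-case anchors, the exponent is minimax optimal up to replacing $k$ by $k/8$. For such $k$, a transition at $\kappa\approx\log^2n$ separates learning from one observation from needing nearly $n$. For the geodesic hull itself, the worst-case rate is polynomially slower than parametric already with three anchors, and we determine its exponent asymptotically for close anchors.
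\end{abstract}

\section{Introduction}\label{sec:intro}

A covariance matrix must often be estimated from few observations, while accurate covariance matrices for related conditions are available from earlier experiments or simulations. Musolas, Smith, and Marzouk \cite{msm} proposed to treat these matrices as \emph{anchors} and to join them by geodesics of the positive-definite cone. With two anchors, they showed that maximum likelihood, I-projection, and minimization of the geodesic distance (natural projection) are convex problems with unique solutions. With more anchors, their geodesics are nested along a binary tree. As they point out, the family then depends on how the anchors are arranged, and their fitting algorithm has no guarantee of reaching a global minimum.

One would like the data to choose the tree, at any depth and with anchors reused freely. It is not clear that this is statistically possible. The number of parameters is unbounded, and curvature pushes each new level of the tree in new directions. In a generic Riemannian manifold, the convex hull of three points that are not on a geodesic has full dimension \cite{lp}. In a Hadamard space, the closed convex hull of a finite set need not even be compact \cite{goodwin}. If the anchors generated a ball of covariance matrices of fixed radius in operator norm, the sample size $q$ would have to exceed the dimension $n$, and little would be gained from knowing them.

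We show that the anchors retain their value, and we quantify it. We work with two families that do not depend on any ordering: the \emph{geodesic hull}, and the larger \emph{cone of means}, over which estimation is convex. Let the anchors lie between $\kappa^{-1/2}B$ and $\kappa^{1/2}B$, and put
\begin{equation}\label{eq:psi}
N=nq,\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \psi_k=\frac{\log k}{\log(1/r)}.
\end{equation}
For Gaussian data with covariance in the same range, the error depends on the $N$ observed scalars through the exponents
\begin{equation}\label{eq:gamma}
\gamma(\psi)=\min\Big\{\frac{4+\psi}{4+3\psi},\ \frac{4}{4+\psi}\Big\},\qquad \theta(\psi)=\frac{\psi}{2+2\psi}.
\end{equation}
Over the cone of means, the rate $N^{-\gamma(\psi_k)}$ is attainable up to logarithms. For $k\ge8$ and $q\le n$, there are anchors for which no estimator improves on $N^{-\gamma(\psi_b)}$ by more than logarithms, where $k/8<b\le k/4$. Over the geodesic hull of $k\ge3$ anchors, the worst-case rate for $q\le n$ is $N^{-1+(1+o(1))\theta(\psi_{k-1})}$, where the $o(1)$ vanishes as $\log(1/r)/\log\log(3k)\to\infty$.

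Regression on the positive-definite cone has been developed further for multifidelity estimation \cite{maurais}, and computable substitutes for the geodesic hull were proposed in \cite{fletcher}. For ordinary convex combinations, optimal aggregation rates are classical \cite{tsy03} and rest on Maurey's lemma \cite{pisier}. We are not aware of earlier risk bounds, upper or lower, for either family considered here. Operator means originate with Kubo and Ando \cite{ka}. Their representation in several variables by Schur complements is due to P\'alfia \cite{palfia}, and the semidefinite condition that we use appears in Nakagawa's proof of an integral representation \cite[Lemmas 4.1 and 4.2]{nakagawa}. The associated power series is a transfer function realization \cite{bmv}, known in the theory of composites as the Eyre--Milton series \cite{em}. Proposition~\ref{prop:rep} collects these facts, and we claim no novelty for it. Our proofs also borrow the iterated noncommutative Khintchine inequality \cite{hp}, the passage from global to local packings \cite{yb}, the view of such series as quantum query algorithms \cite{abp}, and the idea of superdense coding \cite{bw}.

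The contributions are: (1) a dimension-free oracle inequality against all operator means of the anchors, valid for every $q\ge1$ and attained by convex programming; (2) a nearly matching lower bound for $k\ge8$, with the resulting transition in $\kappa$; and (3) asymptotically matching upper and lower exponents for the geodesic hull of close anchors.

Section~\ref{sec:tools} defines the families and the estimation problems. Section~\ref{sec:cone} treats the cone of means, and Section~\ref{sec:hull} the geodesic hull. Section~\ref{sec:conc} discusses what remains open. The longer proofs are in Appendix~\ref{sec:tech}.

\section{Tools for estimation over all combinations of anchors}\label{sec:tools}

We fix notation in Section~\ref{sec:geom}, introduce the two families in Section~\ref{sec:fam}, and state the optimization problems in Section~\ref{sec:prob}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

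\subsection{The geometry of the positive-definite cone}\label{sec:geom}

Let $\Sp(n)$ be the set of real symmetric positive-definite $n\times n$ matrices. Its natural distance and geodesics are
\[
d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F,\qquad \varphi_{P\to Q}(t)=P(P^{-1}Q)^t .
\]
The distance is invariant under inversion and congruence. The space is complete and has nonpositive curvature, so projection onto a closed geodesically convex set is unique and nonexpansive \cite{bhatia,bh}. The Karcher mean of $F_1,\dots,F_j$ is the minimizer of $\sum_id^2(G,F_i)$, and it is the unique solution of $\sum_i\log(G^{-1}F_i)=0$ in $\Sp(n)$. It lies in every closed geodesically convex set containing the $F_i$.

For $n\times n$ matrices, write $\tau(Q)=\tr(Q)/n$, $\ip PQ=\tau(P^\top Q)$, and $|Q|^2=\ip QQ$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. For $\kappa>1$, let
\[
\cB_\kappa=\{P\in\Sp(n):\ \kappa^{-1/2}I\preceq P\preceq\kappa^{1/2}I\}.
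\]
This set is convex, geodesically convex, and closed under inversion. For $P,Q\in\cB_{4\kappa}$, the quantities
\begin{equation}\label{eq:equiv}
\tfrac1nd^2(P,Q),\qquad |P-Q|^2,\qquad |P^{-1}-Q^{-1}|^2,\qquad \tfrac1nD_{KL}\big(\mathcal N(0,P)\,\|\,\mathcal N(0,Q)\big)
\end{equation}
agree up to factors $(2\kappa)^C$, since each is comparable to $|P^{-1/2}QP^{-1/2}-I|^2$.

\subsection{Definition of the two covariance families}\label{sec:fam}

Let $A=(A_1,\dots,A_k)$ be the anchors, with $k\ge2$. After whitening by the reference matrix $B$, we assume that $A_i\in\cB_\kappa$. Equivalently, the Cayley transforms $X_i=(A_i-I)(A_i+I)^{-1}$ satisfy $\|X_i\|\le r$.

\begin{definition}[\textbf{Geodesic hull}]
The family $\cG(A)$ is the smallest closed geodesically convex set containing the anchors.
\end{definition}

Thus $\cG(A)$ is the closure of the union of all balanced, unbalanced, and mixed tree families of \cite{msm}, with repeated anchors allowed and parameters in $[0,1]$.

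\begin{definition}[\textbf{Cone of means}]
A \emph{mean} is a collection of differentiable maps $M:\Sp(\nu)^k\to\Sp(\nu)$, $\nu\ge1$, that commutes with simultaneous congruences and with direct sums, and is nondecreasing in each argument for the order $\preceq$. The family $\cK(A)$ is the set of values $M(A)$ over all means $M$.
\end{definition}

In words, a mean does not depend on coordinates, treats independent subsystems separately, and responds monotonically to the anchors. Its scale is left free. Convex combinations of covariances or of precisions are means, as is $\varphi_{P\to Q}(t)$ for $t\in[0,1]$ \cite{ka}. Compositions of means are means.

Below, an operator or vector on an auxiliary Euclidean space $\mathcal V$ is identified with its tensor product with $I_n$.

\begin{proposition}[\textbf{Descriptions of the cone}; cf.\ \cite{palfia,nakagawa,em}]\label{prop:rep}
For $F\in\Sp(n)$, the following are equivalent.
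\begin{enumerate}
\item[(a)] $F\in\cK(A)$.
\item[(b)] There are positive semidefinite $n^2\times n^2$ matrices $G_i$ with $\sum_i(I\otimes A_i)G_i=\vect(F)\vect(I)^\top$.
\item[(c)] There are $s>0$, a Euclidean space $\mathcal V$, orthogonal projections $P_i$ summing to $I_{\mathcal V}$, a symmetric orthogonal $R$, and a unit vector $e=Re$ such that
\begin{equation}\label{eq:series}
F=s\Big(I+2\sum_{j\ge1}e^\top(R\bX)^je\Big),\qquad \bX=\sum_iP_i\otimes X_i .
\end{equation}
\end{enumerate}
If $F\in\cB_\kappa$, then $s\le\kappa$ in (c).
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). Let $F=M(A)$, $\omega=\vect(I)$, and $B_i=I\otimes A_i$, so that $M(B_1,\dots,B_k)=I\otimes F$. Let $G_i$ be the partial gradients of $\omega^\top M(\cdot)\omega$ at this point. Monotonicity gives $G_i\succeq0$. Differentiating the congruence by $I+tZ$ at $t=0$ gives $\sum_i\tr(Z^\top B_iG_i)=\tr(Z^\top(I\otimes F)\omega\omega^\top)$ for every $Z$, which is (b).

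(b)$\Rightarrow$(c). Write $G_i=\sum_{\alpha\in\mathcal I_i}\vect(V_\alpha)\vect(V_\alpha)^\top$ with disjoint index sets $\mathcal I_i$. Let $\mathcal V$ have one coordinate for each $\alpha$, and let $P_i$ project onto the coordinates in $\mathcal I_i$. Let $V$ be the block column of the $V_\alpha$, and put $J=(\sum_iP_i\otimes A_i)V$. For an $n\times n$ matrix $\xi$, set $V(\xi)=(\tr\xi^\top V_\alpha)_\alpha\in\mathcal V$, and define $J(\xi)$ likewise. Condition (b) reads
\[
V(\xi)^\top J(\xi')=\tr(\xi)\tr(\xi'^\top F).
\]
Let $\mathcal E=\{V(\xi):\tr\xi=0\}$, and let $v$ be the component of $V(I/n)$ orthogonal to $\mathcal E$. Then $J(\xi')\perp\mathcal E$ and $v^\top J=F$, so $v\ne0$. Put $s=\|v\|^2$ and $e=v/\|v\|$, and divide $V$ and $J$ by $\|v\|$. We obtain
\begin{equation}\label{eq:fields}
V-e\in\mathcal E\otimes\R^{n\times n},\qquad J\in\mathcal E^\perp\otimes\R^{n\times n},\qquad e^\top J=F/s .
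\end{equation}
Let $R$ be $-I$ on $\mathcal E$ and $I$ on $\mathcal E^\perp$. Then $R(J-V)=J+V-2e$, while $J-V=\bX(J+V)$. Hence $J+V=2(I-R\bX)^{-1}e$, and applying $e^\top$ gives \eqref{eq:series}.

(c)$\Rightarrow$(a). With $\mathcal E=\ker(R+I)$, define
\[
x^\top M(B_1,\dots,B_k)x=s\min\Big\{u^\top\Big(\sum_iP_i\otimes B_i\Big)u:\ u\in e\otimes x+\mathcal E\otimes\R^\nu\Big\}.
\]
This Schur complement is a mean. At $A$, the minimizer is $u=Vx$, where $V$ and $J=(\sum_iP_i\otimes A_i)V$ satisfy \eqref{eq:fields} with $M(A)$ in place of $F$. The preceding computation gives $M(A)=F$. Finally, $F\succeq M(\kappa^{-1/2}I,\dots,\kappa^{-1/2}I)=s\kappa^{-1/2}I$, which bounds $s$.
\end{proof}

\begin{corollary}[\textbf{Convexity and uniqueness}]\label{cor:convex}
The family $\cK(A)$ is closed in $\Sp(n)$, convex, and geodesically convex. It contains $\cG(A)$, and $\cK(A)^{-1}=\cK(A^{-1})$. Maximum likelihood over $\cK(A)\cap\cB_\kappa$ for centered Gaussian data has a unique solution. So do I-projection and natural projection of a nonsingular sample covariance matrix.
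\end{corollary}

\begin{proof}
Convexity follows from (b), and so does closedness, because taking traces bounds the $G_i$. Composing means gives geodesic convexity. If $M$ is a mean, then so is $A\mapsto M(A^{-1})^{-1}$. The likelihood objective is strictly convex in the precision matrix, the I-projection objective is strictly convex in the covariance, and natural projection is covered by Section~\ref{sec:geom}.
\end{proof}

\subsection{Covariance estimation in the two families}\label{sec:prob}

Let $y_1,\dots,y_q$ be independent draws from $\mathcal N(0,\Sigma)$, and let $\widehat C=q^{-1}\sum_iy_iy_i^\top$. This matrix may be singular. Each estimator below has the form
\begin{equation}\label{eq:mle}
\widehat\Sigma=\widehat\Theta^{-1},\qquad \widehat\Theta\in\argmin_{\Theta\in\cT}\ \tau(\Theta\widehat C)-\tau(\log\Theta).
\end{equation}

\begin{problem}[\textbf{Maximum likelihood over all means}]\label{prob:ml}
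Solve \eqref{eq:mle} with $\cT=\cK(A^{-1})\cap\cB_\kappa$.
\end{problem}

For distant anchors we discard the high degrees of \eqref{eq:series}. Let $Z_i=X_i/r$, and for a word $w=w_1\cdots w_j$ let $Z^w=Z_{w_1}\cdots Z_{w_j}$. Let $\Gamma_l=(\ip{Z^u}{Z^v})_{|u|=|v|=l}$ be the Gram matrix of the words of length $l$. Define
\[
\Phi_u=\sum_{|v|=l}\big((I+\Gamma_l)^{-1/2}\big)_{uv}Z^v\quad(|u|=l),\qquad
\cS_j=\Big\{\sum_{|u|=\lfloor j/2\rfloor,\ |v|=\lceil j/2\rceil}K_{uv}\Phi_u^\top\Phi_v:\ \|K\|_*\le2\Big\}.
\]

\begin{problem}[\textbf{Truncated maximum likelihood}]\label{prob:trunc}
Let $L$ be the largest even integer with $k^{L/2}\le N^{\psi_k/(4+\psi_k)}$. Solve \eqref{eq:mle} with $\cT=\cB_{4\kappa}\cap\sum_{j=0}^L2\kappa r^j\cS_j$.
\end{problem}

Both problems minimize a convex log-determinant objective under linear matrix inequalities whose size is polynomial in $k$ and $N$. We compare them with the worst-case minimax risk
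\[
\mathcal R_\cK=\sup_{A\in\cB_\kappa^k}\ \inf_{\widehat\Sigma}\ \sup_{\Sigma\in\cK(A)\cap\cB_\kappa}\ \frac1n\E\,d^2(\widehat\Sigma,\Sigma),
\]
where the infimum is over all estimators that know the anchors. The risk $\mathcal R_\cG$ is defined in the same way with $\cG(A)$, so $\mathcal R_\cG\le\mathcal R_\cK$. On this scale, the sample covariance matrix has risk of order $n/q$ when $q\gg n$.

\section{Rates of estimation in the cone of means}\label{sec:cone}

Our first result shows that a single convex program competes with every mean of the anchors. In this section, $C_*$ stands for a factor of the form $(2k\kappa/r)^C$. The two theorems are proved in Appendix~\ref{sec:tech}.

\begin{theorem}[\textbf{Dimension-free oracle inequality}]\label{thm:upper}
Let $k\ge2$ and $n,q\ge1$, and let the anchors and $\Sigma$ belong to $\cB_\kappa$. Let $\widehat\Sigma$ solve Problem~\ref{prob:ml} if $\psi_k\le4$ and Problem~\ref{prob:trunc} if $\psi_k>4$. Then
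\[
\frac1n\E\,d^2(\widehat\Sigma,\Sigma)\le C_*\Big(\min_{F\in\cK(A)\cap\cB_\kappa}\frac1nd^2(F,\Sigma)+N^{-\gamma(\psi_k)}\log^2(2N)\Big).
\]
If $\psi_k>4$, the solution of Problem~\ref{prob:ml} satisfies the same bound with the exponent $2/\psi_k$ in place of $\gamma(\psi_k)$.
\end{theorem}

The exponent can be read from \eqref{eq:series}. The term of degree $j$ has size at most $r^j$ and involves $k^j$ words, so counting dimensions bounds its correlation with the sampling noise by $r^jk^{j/2}/\sqrt N$. However, this term factors through its midpoint, and the factorization lowers the bound to about $r^jk^{j/4}/\sqrt N$. The two branches of $\gamma$ meet where $rk^{1/4}=1$, at the rate $N^{-1/2}$. The next result shows that both branches are needed.

\begin{theorem}[\textbf{Minimax lower bound}]\label{thm:lower}
Let $k\ge8$, and let $b$ be the largest power of two with $4b\le k$. For all $\kappa>1$, $n\ge k^4$, and $q\ge1$,
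\[
\mathcal R_\cK\ge\frac{1}{C_*\log^3n}\min\Big\{N^{-\gamma(\psi_b)},\ \frac nq\Big\}.
\]
\end{theorem}

For $q\le n$, the exponents in the two theorems differ only in the replacement of $k$ by $b>k/8$. In particular, $\psi_b/\psi_k\to1$ as $k\to\infty$, uniformly in $\kappa$. Since the constants are polynomial in $\kappa$, we may also let the anchors move apart as the dimension grows.

\begin{corollary}[\textbf{One observation or nearly $n$}]\label{cor:threshold}
Fix $k\ge8$ and $a>0$, and let $\kappa=(\log n)^a$. There are $c',C'>0$, depending on $k$ and $a$, such that the following holds for large $n$.
\begin{enumerate}
\item If $a<2$, then $\mathcal R_\cK\le\exp\big(-c'(\log n)^{1-a/2}\big)$ already for $q=1$.
\item If $a\ge2$, then $\mathcal R_\cK\ge(\log n)^{-C'}\min\{1,n/q\}$ for every $q$.
\end{enumerate}
\end{corollary}

\begin{proof}
As $\kappa\to\infty$, $\log(1/r)\sim2/\sqrt\kappa$. Thus $\gamma(\psi_k)$ and $\gamma(\psi_b)$ are of order $(\log n)^{-a/2}$, and $C_*$ is at most a power of $\log n$. The first claim follows from Theorem~\ref{thm:upper}. For the second, write $N^{-\gamma}=n^{-2\gamma}(n/q)^\gamma$ with $\gamma=\gamma(\psi_b)\le1$. The factor $n^{-2\gamma}$ is bounded below, so Theorem~\ref{thm:lower} gives the claim.
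\end{proof}

In the second case, knowing that $\Sigma$ is a mean of the anchors saves at most logarithmic factors over unstructured estimation, in the worst case.

\section{Rates of estimation in the geodesic hull}\label{sec:hull}

Theorem~\ref{thm:upper} applies to every $\Sigma\in\cG(A)$. One might suspect that its nonparametric rate comes only from enlarging the family, since the flat convex hull of $k$ anchors can be estimated at the rate $k/N$. The next theorem shows that geodesics alone already produce a nonparametric model.

\begin{theorem}[\textbf{Minimax exponent for close anchors}]\label{thm:hull}
There are absolute constants $C_0$ and $C$ with the following property. Let $k\ge3$ and $\theta=\theta(\psi_{k-1})$, and suppose that
\[
\epsilon:=\frac{\log(C_0\log k)}{\log(1/r)}\le\frac12 .
\]
For all $q\le n$, with $n$ sufficiently large in terms of $k$ and $\kappa$,
\[
N^{-1+\theta/(1+C\epsilon)}\le\mathcal R_\cG\le N^{-1+\theta(1+C\epsilon)}.
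\]
The upper bound is attained by maximum likelihood over $\cG(A)$. Under the same condition on $\epsilon$, the risk of this estimator on $\cG(A)$ is at most $C\log(kN)/\sqrt N$ for all $n$ and $q$.
\end{theorem}

The proof is in Appendix~\ref{sec:tech}. For the upper bound, we show that geodesic averaging preserves a small ball in a uniformly convex algebra of power series. This controls the $\ell^1$ norms of the coefficients, whatever the depth of the tree. For the lower bound, we use curvature to produce iterated commutators of the anchors at a constant cost per degree.

\begin{corollary}[\textbf{Three anchors give a nonparametric family}]
For every $k\ge3$ and $\kappa>1$ there is $c'>0$ such that $N^{-1+c'}\le\mathcal R_\cG\le N^{-c'}$ for all $q\le n$ and all sufficiently large $n$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. Since $\mathcal R_\cG$ is nondecreasing in $\kappa$, the lower bound follows from Theorem~\ref{thm:hull} with a smaller $\kappa$.
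\end{proof}

The theorems also give the statistical price of convexity. Fix $\psi$, take $r=k^{-1/\psi}$, and let $k\to\infty$ after $n\to\infty$, with $q\le n$. The exponent of the geodesic hull tends to $(2+\psi)/(2+2\psi)$, and that of the cone of means tends to $\gamma(\psi)$. Both equal $1-\psi/2+O(\psi^2)$ for small $\psi$. For large $\psi$, the first tends to $1/2$ and the second to $0$.

\section{Conclusions}\label{sec:conc}

The tree in a geodesic covariance family does not have to be chosen in advance. For Gaussian data and a fixed spread $\kappa$, one convex program competes with all interpolating trees, and with all other operator means of the anchors in the same range. Its error bound depends on the dimension and the sample size only through their product. We have identified the worst-case exponent for the cone of means up to a factor of eight in the number of anchors, when $k\ge8$, and for the geodesic hull asymptotically, when the anchors are close.

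Several questions remain. The lower bounds use specially constructed anchors, and anchors arising in applications may allow faster rates. We have not determined the exponent of the geodesic hull for large $\kappa$, and we give no efficient algorithm for maximum likelihood over that hull. Geodesic parameters outside $[0,1]$ are covered only by adding extrapolated matrices as anchors. Finally, natural projection onto the cone of means is well posed for nonsingular sample covariances, but our rates concern likelihood estimators.

\appendix
\section{Technical results}\label{sec:tech}

\subsection{The upper bound for the cone of means}

Let $\zeta=\widehat C-\Sigma$. The variance formula for Gaussian quadratic forms gives
\begin{equation}\label{eq:var}
\E\ip Q\zeta^2\le2\|\Sigma\|^2|Q|^2/N .
\end{equation}
We separate the low degrees with a ridge smoother. Given symmetric contractions $Z_i$ and an integer $m\ge0$, let $p_m$ be the number of words of length at most $m$, and set
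\[
T\alpha=\sum_{|w|\le m}\alpha_wZ^w,\qquad \lambda=p_m/N,\qquad T^\sharp=(T^*T+\lambda)^{-1}T^*,\qquad S=TT^\sharp .
\]
Here $T$ maps $\ell^2$ to the matrices with the norm $|\cdot|$. By the singular value decomposition, $S$ is a self-adjoint contraction of rank at most $p_m$, and
\begin{equation}\label{eq:ridge}
\|T^\sharp\|\le\frac1{2\sqrt\lambda},\qquad \|(I-S)T\|\le\frac{\sqrt\lambda}2 .
\end{equation}

\begin{lemma}[\textbf{Risk of constrained maximum likelihood}]\label{lem:mle}
Let $\Sigma\in\cB_{4\kappa}$, and let $\cT\subset\cB_{4\kappa}$ be nonempty and compact. Suppose that every $\Theta\in\cT$ can be written as $T\alpha+U+\Xi$, with $\|\alpha\|_2\le\alpha_0$, $U\in\mathcal U$, and $\|\Xi\|\le\eta$. Then \eqref{eq:mle} satisfies
\[
\frac1n\E\,d^2(\widehat\Sigma,\Sigma)\le(2\kappa)^C\Big(\min_{\Theta\in\cT}|\Theta-\Sigma^{-1}|^2+(1+\alpha_0)\frac{p_m}N+\eta+\eta^2+\E\sup_{U\in\mathcal U}|\ip U{(I-S)\zeta}|\Big).
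\]
\end{lemma}

\begin{proof}
Let $\Theta_0$ attain the minimum on the right, and write $\Delta=\Theta_0-\widehat\Theta=T\alpha+U+\Xi$, where now $\|\alpha\|_2\le2\alpha_0$, $U\in\mathcal U-\mathcal U$, and $\|\Xi\|\le2\eta$. The function $\ell(\Theta)=\tau(\Theta\Sigma)-\tau(\log\Theta)$ satisfies $\ell(\widehat\Theta)\le\ell(\Theta_0)+\ip\Delta\zeta$. By \eqref{eq:equiv}, $\ell(\Theta)-\ell(\Sigma^{-1})$ is comparable to $|\Theta-\Sigma^{-1}|^2$. Moreover,
\[
\ip\Delta\zeta=\ip{\Delta-\Xi}{S\zeta}+\alpha^\top T^*(I-S)\zeta+\ip U{(I-S)\zeta}+\ip\Xi\zeta .
\]
From \eqref{eq:var} and \eqref{eq:ridge}, $\E|S\zeta|^2\le C\kappa\lambda$ and $\E\|T^*(I-S)\zeta\|_2^2\le C\kappa\lambda^2$. The last term is at most $2\eta(\tau(\widehat C)+\tau(\Sigma))$. The first is at most $\delta(|\Delta|^2+4\eta^2)+\delta^{-1}|S\zeta|^2$ for any $\delta>0$. Take $\delta=(2\kappa)^{-C}$, absorb the resulting multiple of $|\widehat\Theta-\Sigma^{-1}|^2$ on the left, and take expectations.
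\end{proof}

\begin{lemma}[\textbf{Factorization of the series}]\label{lem:factor}
In \eqref{eq:series}, the matrix $e^\top(R\bX)^je$ is symmetric, has norm at most $r^j$, and belongs to $r^j\cS_j$. Every element of $\cS_j$ has the form $\sum_{|w|=j}\alpha_wZ^w$ with $\|\alpha\|_2\le2$.
\end{lemma}

\begin{proof}
Symmetry follows from $Re=e$, and the norm bound from $\|\bX\|\le r$. The contraction $H=r^{-l}(R\bX)^le$ equals $\sum_{|v|=l}\eta_v\otimes Z^v$, where $\eta_v=RP_{v_1}\cdots RP_{v_l}e$ and $\sum_v\|\eta_v\|^2=1$. With $\eta'=(I+\Gamma_l)^{1/2}\eta$, we get $H=\sum_v\eta_v'\otimes\Phi_v$ and
\[
\sum_v\|\eta'_v\|^2=\sum_v\|\eta_v\|^2+\tau(H^\top H)\le2 .
\]
Likewise, $r^{-l'}(\bX R)^{l'}e=\sum_u\xi'_u\otimes\Phi_u$ with $\sum_u\|\xi'_u\|^2\le2$. Take $l'=\lfloor j/2\rfloor$ and $l=\lceil j/2\rceil$, and note that $e^\top(R\bX)^je=((\bX R)^{l'}e)^\top(R\bX)^le$. The matrix $K_{uv}=\xi_u'^\top\eta_v'$ has nuclear norm at most $2$, which proves membership. Passing from the $\Phi_u$ back to the words multiplies $K$ by a contraction on each side, which proves the last claim.
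\end{proof}

\begin{lemma}[\textbf{Correlation with the noise}]\label{lem:width}
If $\Sigma\in\cB_\kappa$ and $D:=k^{\lceil j/2\rceil}\le N$, then for every $m$,
\[
\E\sup_{U\in\cS_j}|\ip U{(I-S)\zeta}|\le C\sqrt\kappa\,\log(2N)\sqrt{D/N}.
\]
\end{lemma}

\begin{proof}
Consider any array $(Q_{uv})$ of $n\times n$ matrices with at most $D$ rows and $D$ columns. Define
\[
\sigma_1^2=\max\Big\{\sup_{\|x\|_2=1}\sum_v\Big|\sum_ux_uQ_{uv}\Big|^2,\ \sup_{\|x\|_2=1}\sum_u\Big|\sum_vx_vQ_{uv}\Big|^2\Big\},
\]
and let $\sigma_2$ be the larger of the operator norms of the block matrices $[Q_{uv}]_{uv}$ and $[Q_{uv}^\top]_{uv}$. We first show that
\begin{equation}\label{eq:chaos}
\E\big\|(\ip{Q_{uv}}\zeta)_{uv}\big\|\le C\sqrt\kappa\,\log(2N)\big(\sigma_1/\sqrt N+\sigma_2/N\big).
\end{equation}
Put $\widetilde Q=I_q\otimes\Sigma^{1/2}Q\Sigma^{1/2}$. Then $N\ip Q\zeta=g^\top\widetilde Qg-\E g^\top\widetilde Qg$ for a standard Gaussian $g\in\R^N$. By Jensen's inequality, we may replace the expectation by an independent copy. After rotating the two copies by $45$ degrees, the left side of \eqref{eq:chaos} is at most
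\[
\frac2N\,\E\Big\|\sum_{a,a'}g_ag'_{a'}B_{aa'}\Big\|,\qquad B_{aa'}=\big((\widetilde Q_{uv})_{aa'}\big)_{uv},
\]
with $g$ and $g'$ independent. By \cite[Theorem 4.1.1]{tropp}, a Gaussian series $\sum_ag_aB_a$ of $d_1\times d_2$ matrices has expected norm at most $\sqrt{2\log(d_1+d_2)}$ times the larger of the norms of the block row and the block column formed by the $B_a$. Apply this in $g$, and then in $g'$ to the block row and the block column. We obtain $C\log(2N)$ times the largest norm among four matrices, in which $u$ is a row index, $v$ is a column index, and each of $a,a'$ is assigned to one side. If $a$ and $a'$ are on the same side, the norm is at most $\sqrt{\kappa N}\sigma_1$. Otherwise it is at most $\sqrt\kappa\,\sigma_2$. This proves \eqref{eq:chaos}.

Now take $Q_{uv}=\Phi_u^\top\Phi_v$. For a unit vector $x$, the matrix $\Phi=\sum_ux_u\Phi_u$ has $|\Phi|\le1$, because the Gram matrix of the $\Phi_u$ is $\Gamma_l(I+\Gamma_l)^{-1}$. Also $\sum_v\Phi_v\Phi_v^\top\preceq\sum_vZ^v(Z^v)^\top\preceq DI$. Hence $\sum_v|\Phi^\top\Phi_v|^2\le D$, and by symmetry $\sigma_1\le\sqrt D$. Both block matrices arise from arrays of contractions, of size at most $D\times D$, by multiplication with contractions on the two sides. Hence $\sigma_2\le D$.

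Next take the array $(SQ_{uv})$. Its $\sigma_1$ is still at most $\sqrt D$. Its block matrix is $\sum_{|w|\le m}B_w\otimes Z^w$, where $(B_w)_{uv}=(T^\sharp Q_{uv})_w$. By \eqref{eq:ridge}, $\|\sum_wB_wB_w^\top\|\le D/(4\lambda)$. Factoring the sum into a block row times a block column bounds its norm by
\[
\sqrt{D/(4\lambda)}\,\sqrt{p_m}=\tfrac12\sqrt{DN}.
\]
The same bound holds with $(Z^w)^\top$, so $\sigma_2\le\sqrt{DN}$.

The supremum in the lemma is $2\|(\ip{Q_{uv}-SQ_{uv}}\zeta)_{uv}\|$. Applying \eqref{eq:chaos} to the two arrays completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\psi=\psi_k$, so that $r=k^{-1/\psi}$, and let $\lesssim$ hide factors $C_*$. The inverse anchors have Cayley transforms $-X_i$, and $\cS_j=-\cS_j$. By Proposition~\ref{prop:rep} and Lemma~\ref{lem:factor}, every $\Theta\in\cK(A^{-1})\cap\cB_\kappa$ is a sum of symmetric matrices $\Theta_j\in2\kappa r^j\cS_j$, $j\ge0$, with
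\[
\Big\|\sum_{j>L}\Theta_j\Big\|\le\eta_L:=\frac{2\kappa r^{L+1}}{1-r}\lesssim r^L .
\]

For Problem~\ref{prob:ml}, let $L$ be the largest even integer with $k^{L/2}\le N$. Then $r^L\lesssim N^{-2/\psi}$ and $L\le C\log(2N)$. In Lemma~\ref{lem:mle}, assign the degrees $j\le m$ to $T\alpha$, the degrees $m<j\le L$ to $U$, and the remaining degrees to $\Xi$. We have $\alpha_0\lesssim1$. By Lemma~\ref{lem:width}, the risk exceeds $C_*$ times the approximation error by at most a factor $C_*$ times
\begin{equation}\label{eq:tradeoff}
\frac{k^m}N+N^{-2/\psi}+\frac{\log(2N)}{\sqrt N}\sum_{m<j\le L}(rk^{1/4})^j .
\end{equation}
If $\psi\le4$, then $rk^{1/4}\le1$. Choose the largest $m$ with $k^m\le N^{2\psi/(4+3\psi)}$. Both $k^m/N$ and $(rk^{1/4})^{m+1}/\sqrt N$ are then at most $N^{-(4+\psi)/(4+3\psi)}$. So is $N^{-2/\psi}$, since $\psi^2-2\psi-8\le0$. If $\psi>4$, choose $m=0$. The last summand is the largest, and $(rk^{1/4})^L/\sqrt N\le N^{-2/\psi}$. This proves both claims about Problem~\ref{prob:ml}.

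For Problem~\ref{prob:trunc} with $\psi>4$, use its own value of $L$, with $m=0$ and $\Xi=0$. The middle term of \eqref{eq:tradeoff} is then absent. If $\eta_L\le1/(2\sqrt\kappa)$, the truncation at degree $L$ of every element of $\cK(A^{-1})\cap\cB_\kappa$ lies in $\cT$, so truncation adds $\lesssim r^{2L}$ to the approximation error. Otherwise $r^{2L}\gtrsim1$, and the same conclusion holds because $I\in\cT$. The choice of $L$ gives $r^{2L}\lesssim N^{-4/(4+\psi)}$ and $(rk^{1/4})^L/\sqrt N\le N^{-4/(4+\psi)}$.
\end{proof}

\subsection{The lower bound for the cone of means}

\begin{lemma}[\textbf{From packings to risk}]\label{lem:fano}
Let $\mathcal C\subset\cB_9$ be geodesically convex. Suppose that it contains at least $e^h$ matrices, $h>0$, with pairwise distances $|F-F'|\ge\varepsilon$, where $0<\varepsilon\le1/2$. Then the minimax risk over $\mathcal C$ for the loss $d^2/n$ is at least $c\min\{\varepsilon^2,\ h/(N\log(1/\varepsilon))\}$.
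\end{lemma}

\begin{proof}
Use the metric $d/\sqrt n$, and let $\mathcal P(\delta)$ be the largest size of a $\delta$-separated subset of $\mathcal C$. Since $\mathcal P(c\varepsilon)\ge e^h$ and $\mathcal P(C)=1$, some $\delta\ge c\varepsilon$ has $\mathcal P(\delta)/\mathcal P(2\delta)\ge e^{h'}$, where $h'=ch/\log(1/\varepsilon)$. A largest $2\delta$-separated set is a $2\delta$-cover. Hence some ball of radius $2\delta$, centered at $P\in\mathcal C$, contains at least $e^{h'}$ points $F_i$ that are $\delta$-separated.

Replace $F_i$ by $\varphi_{P\to F_i}(t)$, with $0<t\le1$. This multiplies $\log(P^{-1/2}F_iP^{-1/2})$ by $t$, and this chart is bi-Lipschitz on $\cB_9$ with absolute constants. The new points are therefore $ct\delta$-separated. By \eqref{eq:equiv}, their sampling distributions have pairwise Kullback--Leibler divergences at most $CNt^2\delta^2$. Choose $t^2\delta^2=\min\{\delta^2,ch'/N\}$ and apply Fano's inequality, or the two-point bound if there are only two points \cite[Chapter 2]{tsybook}.
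\end{proof}

Let $4b\le k$, $m=2l$, and $D=b^l$, and let $O_{t,a}$, $1\le t\le m$, $1\le a\le b$, be orthogonal $\nu\times\nu$ matrices. For $u,v\in\{1,\dots,b\}^l$ and a $D\times D$ matrix $K$, put
\[
O_u=O_{l,u_l}\cdots O_{1,u_1},\qquad O'_v=O_{m,v_l}\cdots O_{l+1,v_1},\qquad Q(K)=\frac1D\sum_{u,v}K_{vu}O'_vO_u .
\]
Factoring $Q(K)$ through $K\otimes I$ shows that $\|Q(K)\|\le\|K\|$.

\begin{lemma}[\textbf{Encoding a contraction in a mean}]\label{lem:encode}
If $n\ge(m+1)\nu$, there are anchors in $\cB_\kappa$ and, for every contraction $K$, a matrix $F_K\in\cK(A)\cap\cB_{\min(\kappa,9)}$ such that
\[
|F_K-F_{K'}|^2\ge c\,m^{-1}r^{2m}\,|Q(K)-Q(K')|^2 .
\]
The norm on the right is normalized in dimension $\nu$.
\end{lemma}

\begin{proof}
First let $n=(m+1)\nu$, and let $E_{t,t'}$, $0\le t,t'\le m$, be the matrix units of size $m+1$. For $\pi\in\{0,1\}$, set
\[
Z_{\pi,a}=\sum_{1\le t\le m,\ t\equiv\pi\ (2)}\big(E_{t,t-1}\otimes O_{t,a}+E_{t-1,t}\otimes O_{t,a}^\top\big).
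\]
These are symmetric contractions, since edges $\{t-1,t\}$ of equal parity are disjoint. Take the $4b$ anchors with Cayley transforms $\pm rZ_{\pi,a}$, repeating some to reach $k$. They come in mutually inverse pairs, whose geodesic midpoint is $I$. We may therefore use $I$ as a further anchor without changing $\cK(A)$.

Let $\mathcal V_0$ have an orthonormal basis $f_{t,u}$, with $1\le t\le m$ and $u\in\{1,\dots,b\}^l$. Let $\bX_0$ act on $f_{t,u}\otimes\R^n$ as $rZ_{\pi,a}$, where $\pi\equiv t$, and where $a=u_t$ if $t\le l$ and $a=u_{t-l}$ otherwise. Define a contraction $W$ by
\[
Wf_{l,u}=\sum_vK_{vu}f_{l+1,v},\qquad Wf_{m,u}=0,\qquad Wf_{t,u}=f_{t+1,u}\quad(t\ne l,m).
\]
Let $x=D^{-1/2}\sum_uf_{1,u}$ and $y=D^{-1/2}\sum_uf_{m,u}$, so that $W^\top x=Wy=0$. The matrix $y^\top(\bX_0W)^j\bX_0x$ vanishes unless $j=m-1$. For $j=m-1$, it is a sum over walks of $m$ steps on the path $\{0,\dots,m\}$ that alternate between odd and even edges and begin with an odd edge. Such a walk cannot backtrack, and edge $m$ is even, so the walk runs from $0$ to $m$. Therefore
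\begin{equation}\label{eq:walk}
\sum_{j\ge0}y^\top(\bX_0W)^j\bX_0x=r^mE_{m,0}\otimes Q(K).
\end{equation}

We now symmetrize. On $\mathcal V_0\oplus\mathcal V_0$, put
\[
\bX=\begin{pmatrix}0&\bX_0\\ \bX_0&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&W\\ W^\top&0\end{pmatrix},\qquad
e=\frac1{\sqrt2}\begin{pmatrix}x\\y\end{pmatrix}.
\]
The operator $\bX$ has the form required in \eqref{eq:series}, because it acts as $\pm\bX_0$ on the vectors $(f,\pm f)$. Also, $\Gamma$ is a symmetric contraction with $\Gamma e=0$. By \eqref{eq:walk},
\[
Y:=e^\top\bX(I-\Gamma\bX)^{-1}e=\tfrac12r^m\big(E_{m,0}\otimes Q(K)+E_{0,m}\otimes Q(K)^\top\big).
\]
Add a second copy of $e^\perp$ and assign the anchor $I$ to it, so that $\bX$ vanishes there. On $e^\perp\oplus e^\perp$, replace $\Gamma$ by the symmetric orthogonal matrix
\[
\begin{pmatrix}\Gamma&(I-\Gamma^2)^{1/2}\\(I-\Gamma^2)^{1/2}&-\Gamma\end{pmatrix}.
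\]
This leaves $Y$ unchanged, and $R=ee^\top+\Gamma$ is now symmetric and orthogonal with $Re=e$.

Let $V=(I-R\bX)^{-1}e$ and $G=e^\top V=I+e^\top\bX V$. Then $V=eG+\Gamma\bX V$, which gives $G=I+YG$. By Proposition~\ref{prop:rep},
\[
F_K:=2G-I=(I+Y)(I-Y)^{-1}\in\cK(A).
\]
Since $\|Y\|\le\min\{r,1/2\}$, this matrix lies in $\cB_{\min(\kappa,9)}$. The Cayley transform is bi-Lipschitz there, which gives the stated separation. For larger $n$, take $\lfloor n/((m+1)\nu)\rfloor$ diagonal copies of each $Z_{\pi,a}$ and pad with zeros. The copies occupy at least half of the coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two standard facts. First, for $j\ge4$ there are at least $e^{j^2/16}$ contractions of size $j\times j$ with pairwise Frobenius distances at least $c\sqrt j$. Indeed, at least half of all sign matrices have norm at most $C\sqrt j$ \cite[Theorem 4.4.5]{vershynin}, and a Hamming ball of radius $j^2/4$ contains at most a fraction $e^{-j^2/8}$ of all sign matrices. Greedy selection and rescaling give the claim.

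Second, let $g_1,\dots,g_{2j}$ be the matrices of size $2^j$ obtained by placing $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ in one of $j$ tensor factors. The products $g_{2j}^{x_{2j}}\cdots g_1^{x_1}$, $x\in\{0,1\}^{2j}$, form an orthonormal basis of the matrices of that size. Write $b=2^\beta$, identify the letters with $\{0,1\}^\beta$, and let
\[
g_{t,a}=g_{t\beta}^{a_\beta}\cdots g_{(t-1)\beta+1}^{a_1}.
\]
Let $l\ge4$ be even, write $\psi=\psi_b$, and let $\gtrsim$ hide factors $C_*$.

\emph{First construction.} Take $\nu=D$ and $O_{t,a}=g_{t,a}$ for $1\le t\le m$. The $D^2$ products $O'_vO_u$ are orthonormal, so $|Q(K)|=\|K\|_F/D$. The first fact gives $e^{D^2/16}$ matrices $Q(K)$ at pairwise distance at least $c/\sqrt D$. Apply Lemma~\ref{lem:encode}, and then Lemma~\ref{lem:fano} to $\cK(A)\cap\cB_{\min(\kappa,9)}$. This yields
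\begin{equation}\label{eq:low1}
\mathcal R_\cK\gtrsim l^{-1}\min\{r^{4l}b^{-l},\ b^{2l}/N\}\qquad\text{if }(2l+1)b^l\le n .
\end{equation}

\emph{Second construction.} Take $\nu=\sqrt D$ and $O_{t,a}=O_{t+l,a}=g_{t,a}$ for $1\le t\le l$. The matrices $O_u=O'_u$ form an orthonormal basis, and so do their transposes. For a contraction $Q$ of size $\nu$, let $K_{vu}=\ip{O_v}{QO_u^\top}$. This is the matrix of left multiplication by $Q$ between two orthonormal bases, so $\|K\|\le1$. Moreover, $Q(K)=D^{-1}\sum_uQO_u^\top O_u=Q$. The first fact now gives $e^{D/16}$ matrices $Q(K)$ at pairwise distance at least $c$, and therefore
\begin{equation}\label{eq:low2}
\mathcal R_\cK\gtrsim l^{-1}\min\{r^{4l},\ b^l/N\}\qquad\text{if }(2l+1)b^{l/2}\le n .
\end{equation}

Since $n\ge k^4$, the value $l=4$ meets both dimension conditions. In each bound, choose the largest even $l\ge4$ that meets the dimension condition and for which the second entry of the minimum does not exceed the first. If there is none, then $N\le C_*$, and $l=4$ already gives $\mathcal R_\cK\gtrsim1$. Otherwise $l\le C\log n$, and $l+2$ violates one of the two requirements. Using $r=b^{-1/\psi}$, we find in \eqref{eq:low1} and \eqref{eq:low2}, respectively,
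\[
b^{2l}\gtrsim\min\{N^{2\psi/(4+3\psi)},\ n^2/\log^2n\},\qquad b^l\gtrsim\min\{N^{\psi/(4+\psi)},\ n^2/\log^2n\}.
\]
Divide by $lN$ and take the larger of the two bounds.
\end{proof}

\subsection{The geodesic hull}

Throughout this subsection, $k\ge3$, $b=k-1$, and $\psi=\psi_b$. We use real formal power series in noncommuting variables $z_1,\dots,z_b$, and we write $f^{(j)}$ for the vector of coefficients of degree $j$. For four series $f_i$ with constant term $1$, the equation
\[
\sum_{i=1}^4\log(g^{-1}f_i)=0
\]
determines, degree by degree, a unique series $g$ with constant term $1$. We call it their \emph{centroid}. The centroid of $f,f,f',f'$ is the midpoint $f\#f'=f(f^{-1}f')^{1/2}$. Let $\mathcal F$ be the smallest set that contains $1,1+z_1,\dots,1+z_b$ and is closed under centroids.

\begin{lemma}[\textbf{Coefficient bounds at every depth}]\label{lem:l1}
There is $\Lambda=C\log k$ such that $\|f^{(j)}\|_1\le\Lambda^j$ for all $f\in\mathcal F$ and $j\ge0$. If $H_1,\dots,H_b$ are symmetric with $\|H_i\|\le1/(2\Lambda)$, then $\{f(H):f\in\mathcal F\}$ is a dense subset of $\cG(I+H_1,\dots,I+H_b,I)$.
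\end{lemma}

\begin{proof}
Let $p=1+1/\log k\in(1,2]$ and $\delta=c(p-1)$, with $c$ small. Consider the Banach space of series with norm
\[
\|f\|_{\mathcal A}^2=\sum_{j\ge0}(1+j)^2(\delta/2)^{2j}\|f^{(j)}\|_p^2 .
\]
We have $\|(fg)^{(j)}\|_p\le\sum_i\|f^{(i)}\|_p\|g^{(j-i)}\|_p$ and $1+j\le(1+i)+(1+j-i)$. The inequalities of Young and Cauchy--Schwarz then give $\|fg\|_{\mathcal A}\le3\|f\|_{\mathcal A}\|g\|_{\mathcal A}$. The following inequality holds in $\ell^p$ \cite{bcl}, and summing over degrees proves it for our norm:
\begin{equation}\label{eq:bcl}
\Big\|\frac{f+g}2\Big\|_{\mathcal A}^2+(p-1)\Big\|\frac{f-g}2\Big\|_{\mathcal A}^2\le\frac{\|f\|_{\mathcal A}^2+\|g\|_{\mathcal A}^2}2 .
\end{equation}

The generators of $\mathcal F$ lie in the ball $\|f-1\|_{\mathcal A}\le\delta$. We claim that centroids preserve this ball. Let $f_1,\dots,f_4$ belong to it, with constant terms $1$, average $\bar f$, and diameter $\rho\le2\delta$. Consider the map
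\[
g\mapsto g+\frac14\sum_ig\log(g^{-1}f_i)=\bar f+\frac14\sum_i\sum_{j\ge2}\frac{(-1)^{j-1}}j\,g\big(g^{-1}(f_i-g)\big)^j .
\]
On the series with constant term $1$ and $\|g-\bar f\|_{\mathcal A}\le\rho$, it takes values within $C\rho^2$ of $\bar f$ and has Lipschitz constant $C\rho$. It is therefore a contraction of that set, and its fixed point is the centroid $g$. Applying \eqref{eq:bcl} to the farthest pair among the $f_i-1$ gives
\[
\|g-1\|_{\mathcal A}\le\|\bar f-1\|_{\mathcal A}+C\rho^2\le\delta-\frac{(p-1)\rho^2}{16\delta}+C\rho^2\le\delta .
\]
This proves the claim. Since $\|f^{(j)}\|_1\le b^{j(1-1/p)}\|f^{(j)}\|_p\le e^j\|f^{(j)}\|_p$, we may take $\Lambda=2e/\delta$.

Evaluation at $H$ is a homomorphism of norm at most $2$ for the operator norm. Reversal of words preserves the centroid equation up to conjugation by $g$, so it fixes every element of $\mathcal F$. The matrices $f(H)$ are thus symmetric and within $2\delta$ of $I$, and centroids evaluate to Karcher means. They therefore lie in the hull. They include the anchors and are closed under midpoints, so they are dense in it.
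\end{proof}

For a word $w$ of odd length $m$, define the homogeneous polynomial
\[
V_w=D_{w_1w_2}D_{w_3w_4}\cdots D_{w_{m-2}w_{m-1}}z_{w_m},\qquad D_{ij}=2\ad_{z_i}\ad_{z_j}-\ad_{z_j}\ad_{z_i},
\]
where $\ad_zV=[z,V]=zV-Vz$. In the next two proofs, dots after a formula stand for terms of higher degree.

\begin{lemma}[\textbf{Commutators from curvature}]\label{lem:gadget}
For every word $w$ of odd length $m$, there are $f_w^\pm\in\mathcal F$ with $f_w^+-f_w^-=768^{-(m-1)/2}V_w+\cdots$.
\end{lemma}

\begin{proof}
For $m=1$, use the pair $(1+z_i,1)$. For the induction, start from the symmetric Baker--Campbell--Hausdorff formula
\[
\log(e^{-u/2}e^xe^{-u/2})=x-u-\tfrac1{12}[x,[x,u]]-\tfrac1{24}[u,[u,x]]+\cdots .
\]
Inserted in the centroid equation, it gives $\log(e^x\#e^y)=\frac12(x+y)-\frac1{48}[x-y,[x,y]]+\cdots$. The part of $\log((e^{x_1}\#e^{x_2})\#e^{x_3})$ that is linear in each variable is therefore
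\[
\Omega(x_1,x_2,x_3)=-\tfrac1{192}\big([x_1,[x_2,x_3]]+[x_2,[x_1,x_3]]\big).
\]
In particular, $\Omega(V,z_i,z_j)=\frac1{192}D_{ij}V$.

Suppose that $f_i^\pm\in\mathcal F$ and $f_i^+-f_i^-=U_i+\cdots$, with $U_i$ homogeneous of degree $m_i$, for $i=1,2,3$. For $\sigma\in\{\pm1\}^3$, let $f_\sigma=(f_1^{\sigma_1}\#f_2^{\sigma_2})\#f_3^{\sigma_3}$. Let $g^\pm\in\mathcal F$ be the centroid of the four $f_\sigma$ with $\sigma_1\sigma_2\sigma_3=\pm1$.

Expand $\log((g^-)^{-1}f_\sigma)$ as a power series in $g^--1$ and the three $f_i^{\sigma_i}-1$, and sum over $\sigma$ with the signs $\sigma_1\sigma_2\sigma_3$. Monomials that omit one of the three variables cancel. In any other monomial, the sum replaces one occurrence of each variable by $f_i^+-f_i^-$, and every further factor raises the degree. Up to and including degree $m_1+m_2+m_3$, the signed sum thus equals $\Omega(U_1,U_2,U_3)$. The terms with negative sign add up to zero by the definition of $g^-$. Using also the definition of $g^+$, we get
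\[
\sum_{\sigma_1\sigma_2\sigma_3=1}\Big(\log\big((g^-)^{-1}f_\sigma\big)-\log\big((g^+)^{-1}f_\sigma\big)\Big)=\Omega(U_1,U_2,U_3)+\cdots .
\]
The lowest-degree part of the left side is four times that of $g^+-g^-$. Hence $g^+-g^-=\frac14\Omega(U_1,U_2,U_3)+\cdots$. Taking $(1+z_i,1)$ and $(1+z_j,1)$ as the second and third pairs completes the induction.
\end{proof}

\begin{lemma}[\textbf{A large packing of the hull}]\label{lem:pack}
Suppose that $4e\Lambda\sqrt r\le1$. Let $m\ge C$ be odd and $n\ge C(1+\psi)m^2b^m$. There are $k$ anchors in $\cB_\kappa$ whose geodesic hull contains at least $\exp(cb^m/m)$ matrices with pairwise distances
\[
|F-F'|\ge\varepsilon_m:=\big(r\,b^{-1/2}e^{-C(1+\psi)}\big)^m .
\]
\end{lemma}

\begin{proof}
\emph{Separated coefficients.} Identify the homogeneous polynomials of degree $m$ with $(\R^b)^{\otimes m}$, and let $\mathsf L$ be the linear map that sends the word $w$ to $V_w$. It is the composition of $(2I-\mathrm{swap})^{\otimes(m-1)/2}\otimes I$, whose singular values are at least $1$, with the map $w\mapsto[z_{w_1},[z_{w_2},\dots,z_{w_m}]]$. The latter multiplies Lie polynomials by $m$ (the Dynkin--Specht--Wever lemma). By Witt's formula, the Lie polynomials of degree $m$ form a space of dimension $h\ge b^m/(2m)$; see \cite{reutenauer} for both facts. Thus $\mathsf L$ has at least $h$ singular values that are at least $1$, and $\|\mathsf Lx\|_2\ge\|\Pi x\|_2$ for an orthogonal projection $\Pi$ of rank $h$.

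For independent uniform sign vectors $\sigma,\sigma'\in\{\pm1\}^{b^m}$, the Hanson--Wright inequality \cite[Theorem 6.2.1]{vershynin} gives $\mathbb P(\|\Pi(\sigma-\sigma')\|_2^2<h)\le2e^{-ch}$. By Tur\'an's theorem, there are at least $e^{ch}/2$ sign vectors with pairwise $\|\mathsf L(\sigma-\sigma')\|_2\ge\sqrt h$.

For each of them, let $F_\sigma\in\mathcal F$ be the root of a balanced tree of midpoints whose leaves are the $f_w^{\sigma_w}$ of Lemma~\ref{lem:gadget}. We pad with leaves $1$ to reach a power of two $P<2b^m$. The linear part of a midpoint is the average, so
\[
F_\sigma-F_{\sigma'}=\frac{768^{-(m-1)/2}}{2P}\,\mathsf L(\sigma-\sigma')+\cdots .
\]
The displayed term has $\ell^2$ norm at least $c^mb^{-m/2}$.

\emph{Matrices that detect the coefficients.} Let $O_{t,i}$ be the permutation matrix that adds $i$ to the $t$-th coordinate of $(\mathbb Z/b)^m$. Put $U_i=\sum_{t=1}^mE_{t,t-1}\otimes O_{t,i}$ and $Z_i=(U_i+U_i^\top)/2$. These are symmetric contractions of size $(m+1)b^m$. For $|w|=m$, the $(m,0)$ block of $Z^w$ is $2^{-m}$ times a translation that determines $w$, and distinct translations are orthogonal. Hence
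\[
\Big|\sum_{|w|=m}\alpha_wZ^w\Big|\ge2^{-m}(m+1)^{-1/2}\|\alpha\|_2 .
\]
For two distinct selected sign vectors, write $F_\sigma(sZ)-F_{\sigma'}(sZ)=s^mG(s)$, where $G(s)=\sum_{j\ge0}G_js^j$. We have shown that $|G_0|\ge\mu:=c^mb^{-m/2}$. Lemma~\ref{lem:l1} gives $|G_j|\le2\Lambda^{m+j}$.

\emph{Control of the higher degrees.} Let $s_i=r(J+i)/(2J)$ for $0\le i\le J$. The Lagrange weights that extrapolate a polynomial of degree at most $J$ from these nodes to $0$ have absolute sum at most
\[
\sum_{i=0}^J\frac{(2J)^J}{i!\,(J-i)!}\le(4e)^J .
\]
On $[0,r]$, the terms of $G$ of degree above $J$ sum to at most $2\Lambda^m(\Lambda r)^J$. Since $4e\Lambda r\le\sqrt r$, we obtain
\[
\mu\le(4e)^J\max_i|G(s_i)|+2\Lambda^mr^{J/2}.
\]
Take $J=\lceil C_1m\psi\rceil$, so that $r^{J/2}\le b^{-C_1m/2}$. Because $b\ge2$ and $\Lambda\le b^C$, a large absolute $C_1$ makes the last term at most $\mu/2$. Thus, for each pair,
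\[
\max_i|F_\sigma(s_iZ)-F_{\sigma'}(s_iZ)|\ge(r/2)^m(4e)^{-J}\mu/2 .
\]
Finally, take $A_k=I$ and $A_j=I+\bigoplus_{i=0}^Js_iZ_j$ for $j\le b$. Repeat these blocks and pad with the identity to reach size $n$. The anchors lie in $\cB_\kappa$, and the values of the $F_\sigma$ lie in their hull by Lemma~\ref{lem:l1}. Passing to the direct sum loses at most a factor $\sqrt{2(J+1)}$ in separation, which gives $\varepsilon_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Choose $C_0$ with $C_0\log k\ge4e\Lambda$. The hypothesis then gives $4e\Lambda\sqrt r\le1$. In particular $r\le1/10$, $\kappa-1\le5r$, and $5\Lambda r\le1/2$.

\emph{Upper bound.} The hull, the estimator, and the loss are compatible with congruences, so we may whiten by $A_k$. Then $A_k=I$, the hull lies in $\cB_{4\kappa}$, and $A_i^{-1}=I+5rZ_i$ for symmetric contractions $Z_i$, $i\le b$. By Lemma~\ref{lem:l1} and compactness, every $\Theta\in\cG(A)^{-1}=\cG(A^{-1})$ equals $\sum_w\alpha_wZ^w$ with $\sum_{|w|=j}|\alpha_w|\le(5\Lambda r)^j$.

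Each $\ip{Z^w}{(I-S)\zeta}$ is a Gaussian polynomial of degree two, with $L^2$ norm at most $C/\sqrt N$ by \eqref{eq:var}. By hypercontractivity, its $L^u$ norm is at most $Cu/\sqrt N$ for $u\ge2$. Taking $u=2+j\log b$ bounds the expected maximum over $|w|=j\ge1$ by $Cj\log(k)/\sqrt N$. Lemma~\ref{lem:mle}, with $\alpha_0=2$ and $\Xi=0$, now bounds the risk on $\cG(A)$ by
\[
C\Big(\frac{b^m}N+\frac{(m+1)\log k}{\sqrt N}(5\Lambda r)^{m+1}\Big).
\]
Put $\psi_+=\log b/\log(1/(5\Lambda r))$ and $\theta_+=\theta(\psi_+)$, and choose the largest $m$ with $b^m\le N^{\theta_+}$. Since $1-\theta_+=\frac12+\theta_+/\psi_+$, the risk is at most $C\log(kN)N^{-1+\theta_+}$. Both upper bounds follow, because $\theta_+<1/2$ and $\theta_+\le\theta/(1-\epsilon)\le\theta(1+2\epsilon)$.

\emph{Lower bound.} In Lemma~\ref{lem:pack}, choose the largest odd $m$ with
\[
b^m/\varepsilon_m^2=\exp\big(2m(1+\psi)(\log(1/r)+C)\big)\le N .
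\]
Then $b^{-2}N^{\theta_-}\le b^m\le N^{\theta_-}$, where $\theta_-=\theta/(1+C/\log(1/r))<1/2$. Since $q\le n$ gives $n\ge\sqrt N$, the conditions of that lemma hold for large $n$. Lemma~\ref{lem:fano} yields
\[
\mathcal R_\cG\ge c\,b^{-2}N^{-1+\theta_-}/\log^2N .
\]
We have $1/\log(1/r)\le\epsilon$, and increasing $C$ absorbs the remaining factors for large $n$.
\end{proof}

\end{document}
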